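# A Short Proof of the Complexity Theorem for Multilevel Monte Carlo Metamodeling of Variance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short, self-contained proof of the theorem of Zhang and Chen on the cost of estimating a variance function by multilevel Monte Carlo (MLMC) metamodeling. The estimator, the assumptions, and all three complexity rates are unchanged. The sample variance is an average of halved squared differences, and the metamodel can be applied to each term before averaging. One approximation bound for a single term then controls both the bias and the variance on every level. An explicit allocation of replications completes the proof. Only the triangle and Cauchy–Schwarz inequalities, a count of overlapping pairs, and one geometric sum are needed.

## 1. Introduction

The output variance of a stochastic simulation usually depends on the input. Robust design and global sensitivity analysis require this dependence to be estimated over the whole input space. Standard Monte Carlo (SMC) metamodeling smooths sample variances computed on a single design, so it needs many replications at each of many points. Multilevel Monte Carlo (MLMC) metamodeling runs many replications on coarse designs and corrects the result with a few replications on fine ones.

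MLMC goes back to Heinrich's work on parametric integration [6] and to Giles (2008) [4], whose complexity theorem was generalized by Cliffe et al. (2011) [3]. Rosenbaum and Staum (2017) developed MLMC metamodeling for mean functions [11]. Multilevel estimators of variances and covariances were analyzed by Bierig and Chernov (2015) [2] and Mycek and De Lozzo (2019) [10]. Krumscheid et al. (2020) [9] and Shivanand (2023) [12] obtained closed-form sampling errors through h-statistics, and Kirchner et al. (2026) treated moments in Banach spaces [8].

Zhang and Chen (2025) proved that a variance function can be estimated at the same order of cost as a mean function [13, Theorem 3.11]. Theirs is the only proof we know that goes from their assumptions on the simulation model to this conclusion. They bound the bias through a Lipschitz estimate for the variance function. They bound the single-level variance through the exact formula for the variance of a sample variance. For the refinements, they follow [10] in using the exact formula for the variance of a sample covariance, and then carry out a second approximation argument. Finally, they solve an allocation problem and estimate the resulting sample sizes and cost in three separate regimes.

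The present proof is simpler in three respects. First, it uses neither exact variance formula. Their role is taken by the fact that disjoint pairs of replications are independent. Second, the three estimates for the bias and the variances all follow from one inequality, Lemma 3.5, in which no sample size appears. Third, a single allocation and a single cost computation cover all regimes, with no optimization problem and no separate estimate for rounding.

The ingredients are classical. The representation of the sample variance by pairs and the count of overlapping pairs belong to Hoeffding's theory of U-statistics [7]. The assumption on the weights, with its split into near and far design points, comes from [11, 13]. Our allocation is the usual square-root rule [4, 5], scaled relative to the finest level, as is also done in [1]. What we contribute is the reduction of the whole analysis to Lemma 3.5. No result from these papers is used in the proofs. The asymptotic normality results of [13] are a separate matter and are not considered here.

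Section 2 defines the estimator. Section 3 bounds its bias and variance and states the complexity theorem. Section 4 concludes, and Appendix A contains the remaining proofs.

## 2. Multilevel Monte Carlo Metamodeling of Variance Functions

This section recalls the setting of [13]. Subsection 2.1 describes the simulation model, and Subsection 2.2 describes the estimator.

### 2.1. Basic Setup

Let $\mathcal Y(\theta,\omega)$ be a real-valued, jointly measurable simulation output. The input $\theta$ ranges over $\Theta\subseteq\mathbb R^d$, and $\omega$ is drawn from a probability space $(\Omega,\mathcal F,\mathbb P)$. The function to be estimated is $\mathbb V(\theta):=\operatorname{Var}(\mathcal Y(\theta,\omega))<\infty$.

A *stream* is a sequence $\omega_1,\omega_2,\dots$ of independent draws from $\mathbb P$. For $M\ge2$, let $\mathcal V_M(\theta)$ be the sample variance, with divisor $M-1$, of $\mathcal Y(\theta,\omega_1),\dots,\mathcal Y(\theta,\omega_M)$. The same stream is used at every input. Define

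$$
H_{mn}(\theta):=\tfrac12\bigl(\mathcal Y(\theta,\omega_m)-\mathcal Y(\theta,\omega_n)\bigr)^2,\qquad H:=H_{12}.
$$

The identity $\sum_{m<n}(y_m-y_n)^2=M\sum_m(y_m-\bar y)^2$ and the independence of the draws give

$$
\mathcal V_M=\binom M2^{-1}\sum_{1\le m<n\le M}H_{mn},\qquad \mathbb E\,\mathcal V_M=\mathbb E H=\mathbb V. \tag{2.1}
$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\Theta)$ with Lebesgue measure. For a random variable $X$, we write $\|X\|_{L^p}:=(\mathbb E|X|^p)^{1/p}$.

### 2.2. The MLMC Metamodeling Estimator

Level $\ell\ge0$ has design points $\theta_1^\ell,\dots,\theta_{N_\ell}^\ell\in\Theta$, where $N_\ell$ increases with $\ell$, and measurable weight functions $w_1^\ell,\dots,w^\ell_{N_\ell}$. The points and weights are deterministic. They define the linear smoothers

$$
P_\ell f(\theta):=\sum_{i=1}^{N_\ell}w_i^\ell(\theta)f(\theta_i^\ell),\qquad P_{-1}:=0.
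$$

The SMC metamodeling estimator on level $L$ is $P_L\mathcal V_M$, and it costs $MN_L$ replications. Given $L\ge 0$ and integers $M_0,\dots,M_L\ge2$, the MLMC metamodeling estimator is

$$
\widehat{\mathbb V}:=\sum_{\ell=0}^L(P_\ell-P_{\ell-1})\,\mathcal V^{(\ell)}_{M_\ell}. \tag{2.2}
$$

The superscript indicates that each level has its own stream, independent of the others. As in [13], the cost is $\sum_{\ell=0}^LM_\ell N_\ell$. If the designs are not nested, also counting the runs at the points of the preceding level at most doubles this number.

## 3. Theoretical Analysis of MLMC Metamodeling

This section states the assumptions and the lemma on which the analysis rests. Subsections 3.1 and 3.2 deduce the bias and variance bounds, and Subsection 3.3 turns them into bounds on the cost.

Accuracy is measured by the mean integrated squared error, $\operatorname{MISE}(\widehat{\mathbb V}):=\mathbb E\|\widehat{\mathbb V}-\mathbb V\|_2^2$. By (2.1), the expectations of the terms in (2.2) telescope to $P_L\mathbb V$. Their variances add by independence. Hence

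$$
\operatorname{MISE}(\widehat{\mathbb V})=\|P_L\mathbb V-\mathbb V\|_2^2+\sum_{\ell=0}^L\bigl\|\operatorname{Var}\bigl((P_\ell-P_{\ell-1})\mathcal V_{M_\ell}\bigr)\bigr\|_1. \tag{3.1}
$$

The following are Assumptions 3.1–3.3 and 3.6 of [13].

**Assumption 3.1.** $\Theta$ is compact.

**Assumption 3.2.** The output has a finite fourth central moment at some input $\theta'\in\Theta$.

**Assumption 3.3.** For some random variable $\kappa$ with $\|\kappa\|_{L^4}<\infty$ and all $\theta,\eta\in\Theta$,

$$
|\mathcal Y(\eta,\omega)-\mathcal Y(\theta,\omega)|\le\kappa(\omega)\|\eta-\theta\|\quad\text{almost surely.}
$$

**Assumption 3.4.** The weights are nonnegative. For some $s>1$, $\alpha>0$, and nonnegative sequences $p_\ell,r_\ell=\mathcal O(s^{-\alpha\ell})$, every $\theta\in\Theta$ and $\ell\ge0$ satisfy

$$
\sum_{i:\,\|\theta_i^\ell-\theta\|>r_\ell}w_i^\ell(\theta)\le p_\ell,\qquad
\Bigl|1-\sum_{i:\,\|\theta_i^\ell-\theta\|\le r_\ell}w_i^\ell(\theta)\Bigr|\le p_\ell.
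$$

These assumptions imply that the smoothers approximate the random function $H$ in mean square. The proof is in Appendix A.1.

**Lemma 3.5.** *Under Assumptions 3.1–3.4, there is a constant $K$ such that*

$$
\|P_\ell H(\theta)-H(\theta)\|_{L^2}\le Ks^{-\alpha\ell}\qquad\text{for all }\theta\in\Theta\text{ and }\ell\ge-1.
$$

### 3.1. Bias

The bias is the mean of the random variable in Lemma 3.5.

**Proposition 3.6.** *Under Assumptions 3.1–3.4, $|P_\ell\mathbb V(\theta)-\mathbb V(\theta)|\le Ks^{-\alpha\ell}$ for all $\theta\in\Theta$ and $\ell\ge0$.*

*Proof.* By (2.1), $P_\ell\mathbb V(\theta)-\mathbb V(\theta)=\mathbb E\bigl(P_\ell H(\theta)-H(\theta)\bigr)$. Apply $|\mathbb EX|\le\|X\|_{L^2}$ and Lemma 3.5. ∎

### 3.2. Variance

The next bound covers both the single-level estimator ($k=-1$) and the refinement ($k=\ell-1$).

**Proposition 3.7.** *Under Assumptions 3.1–3.4, for all $\theta\in\Theta$, $M\ge2$, and $-1\le k<\ell$,*

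$$
\operatorname{Var}\bigl((P_\ell-P_k)\mathcal V_M(\theta)\bigr)\le\frac{16K^2s^{-2\alpha k}}{M}.
$$

*Proof.* By (2.1) and linearity, $(P_\ell-P_k)\mathcal V_M(\theta)$ is the average over all pairs $m<n$ of

$$
X_{mn}:=(P_\ell H_{mn}-H_{mn})(\theta)-(P_kH_{mn}-H_{mn})(\theta).
$$

Its variance is therefore the average of all the covariances $\operatorname{Cov}(X_{mn},X_{m'n'})$. Lemma 3.5 gives $\|X_{mn}\|_{L^2}\le2Ks^{-\alpha k}$, so each covariance is at most $4K^2s^{-2\alpha k}$. The covariance is zero when the two pairs are disjoint, by independence. Each index lies in a fraction $2/M$ of all pairs, so a given pair meets at most a fraction $4/M$ of them. Multiplying these two bounds proves the claim. ∎

### 3.3. Computational Complexity

Zhang and Chen state their theorem under four conditions. These require constants $b,\bar v,\tau\ge0$, $c,\alpha,\gamma>0$, and $s>1$ such that the following hold for all $\ell\ge0$ and $M\ge2$.

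- **Condition 1.** $\|P_\ell\mathbb V-\mathbb V\|_2^2\le b^2s^{-2\alpha\ell}$.
- **Condition 2.** $\|\operatorname{Var}(P_\ell\mathcal V_M)\|_1\le\bar v/(M-1)$.
- **Condition 3.** $\|\operatorname{Var}((P_\ell-P_{\ell-1})\mathcal V_M)\|_1\le\tau^2s^{-2\alpha\ell}/(M-1)$.
- **Condition 4.** $N_\ell\le cs^{\gamma\ell}$.

Integrating Propositions 3.6 and 3.7 over $\Theta$ shows that Assumptions 3.1–3.4 imply Conditions 1–3, with

$$
b^2=K^2\operatorname{vol}(\Theta),\qquad \bar v=\tau^2=16K^2s^{2\alpha}\operatorname{vol}(\Theta).
$$

Put $\phi:=\gamma/(2\alpha)$. The main theorem and its single-level counterpart, Theorems 3.11 and 3.12 of [13], read as follows. The implied constants depend only on the constants in the conditions.

**Theorem 3.8.** *Suppose that Conditions 1, 3, and 4 hold, as they do under Assumptions 3.1–3.4 and Condition 4. For every $\epsilon>0$, one can choose $L$ and $M_0,\dots,M_L\ge2$ so that $\operatorname{MISE}(\widehat{\mathbb V})<\epsilon^2$ and, as $\epsilon\to0$,*

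$$
\sum_{\ell=0}^LM_\ell N_\ell=
\begin{cases}
\mathcal O(\epsilon^{-2}),&\phi<1,\\
\mathcal O\bigl(\epsilon^{-2}(\log\epsilon^{-1})^2\bigr),&\phi=1,\\
\mathcal O(\epsilon^{-2\phi}),&\phi>1.
\end{cases}
$$

**Theorem 3.9.** *Under Conditions 1, 2, and 4, SMC metamodeling attains $\operatorname{MISE}<\epsilon^2$ at cost $\mathcal O(\epsilon^{-2(1+\phi)})$.*

Appendices A.2 and A.3 contain the proofs. The SMC statement in [13] names only Condition 2, but its proof also uses Conditions 1 and 4.

The idea behind Theorem 3.8 is to give each level the same share of the variance bound as of the cost bound. The three rates then come from one geometric sum. The resulting sample sizes are explicit and do not involve the unknown variances of the refinements.

## 4. Conclusion

We have proved the complexity theorem of Zhang and Chen for their estimator and under their hypotheses. The proof also explains why variance functions and mean functions have the same cost bounds. The function $\mathbb V$ is the mean of $H$, and $H$ is Lipschitz in mean square. Moreover, the variance of an average over all pairs from $M$ replications is at most four times that of an average of $M$ independent copies of one term.

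## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 3.5

Let $D(\theta):=\mathcal Y(\theta,\omega_1)-\mathcal Y(\theta,\omega_2)$, so that $H=D^2/2$. Assumption 3.3 gives $\|D(\eta)-D(\theta)\|_{L^4}\le\lambda\|\eta-\theta\|$ with $\lambda:=2\|\kappa\|_{L^4}$. Hence, for all $\theta\in\Theta$,

$$
\|D(\theta)\|_{L^4}\le B:=\|D(\theta')\|_{L^4}+\lambda\operatorname{diam}(\Theta),
$$

and $B$ is finite by Assumptions 3.1 and 3.2. Thus $\|H(\theta)\|_{L^2}\le B^2/2$, which settles the case $\ell=-1$. By the Cauchy–Schwarz inequality,

$$
\|H(\eta)-H(\theta)\|_{L^2}\le\tfrac12\|D(\eta)+D(\theta)\|_{L^4}\,\|D(\eta)-D(\theta)\|_{L^4}\le B\lambda\|\eta-\theta\|.
$$

For $\ell\ge0$, abbreviate $w_i:=w_i^\ell(\theta)$. The triangle inequality and Assumption 3.4 give

$$
\begin{aligned}
\|P_\ell H(\theta)-H(\theta)\|_{L^2}
&\le\sum_iw_i\,\|H(\theta_i^\ell)-H(\theta)\|_{L^2}+\Bigl|1-\sum_iw_i\Bigr|\,\|H(\theta)\|_{L^2}\\
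&\le B\lambda\bigl((1+p_\ell)r_\ell+p_\ell\operatorname{diam}(\Theta)\bigr)+B^2p_\ell.
\end{aligned}
$$

Here we used that the points within distance $r_\ell$ of $\theta$ carry total weight at most $1+p_\ell$, that the other points carry at most $p_\ell$, and that $|1-\sum_iw_i|\le2p_\ell$. The last line is $\mathcal O(s^{-\alpha\ell})$ and does not depend on $\theta$. ∎

### A.2. Proof of Theorem 3.8

Put $x:=s^\alpha>1$ and $y:=s^{\gamma/2}=x^\phi$. Let $L\ge0$ be the least integer with $(b^2+\tau^2)x^{-2L}<\epsilon^2$, so that $x^L=\mathcal O(\epsilon^{-1})$. For $0\le\ell\le L$, set

$$
t_\ell:=x^{L-\ell}y^\ell,\qquad T:=\sum_{k=0}^Lt_k,\qquad M_\ell:=1+\bigl\lceil Tt_\ell\,y^{-2\ell}\bigr\rceil.
$$

Since $T\ge t_\ell\ge y^\ell$, the number inside the ceiling is at least one. Hence $2\le M_\ell\le3Tt_\ell\,y^{-2\ell}$. Using $t_\ell^2=x^{2L-2\ell}y^{2\ell}$ and $N_\ell\le cy^{2\ell}$, we obtain

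$$
\frac{x^{-2\ell}}{M_\ell-1}\le x^{-2L}\,\frac{t_\ell}{T},\qquad M_\ell N_\ell\le3cT^2\,\frac{t_\ell}{T}.
$$

The shares $t_\ell/T$ sum to one. By (3.1) and Conditions 1 and 3, it follows that

$$
\operatorname{MISE}(\widehat{\mathbb V})\le(b^2+\tau^2)x^{-2L}<\epsilon^2,\qquad\sum_{\ell=0}^LM_\ell N_\ell\le3cT^2.
$$

If $\phi=1$, then $T=(L+1)x^L=\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$. Otherwise,

$$
T=\frac{x^{L+1}-y^{L+1}}{x-y}=\mathcal O\bigl(\max\{x,y\}^L\bigr)=\mathcal O\bigl(\epsilon^{-\max\{1,\phi\}}\bigr).
$$

Squaring gives the stated rates. ∎

### A.3. Proof of Theorem 3.9

Keep $x$ and $y$ as above. Let $L\ge0$ be the least integer with $(b^2+\bar v)x^{-2L}<\epsilon^2$, and put $M:=1+\lceil x^{2L}\rceil\le3x^{2L}$. Conditions 1 and 2 give $\operatorname{MISE}(P_L\mathcal V_M)\le(b^2+\bar v)x^{-2L}<\epsilon^2$. By Condition 4, the cost is $MN_L\le3c(xy)^{2L}=\mathcal O(\epsilon^{-2(1+\phi)})$. ∎

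## References

[1] A. Barth, C. Schwab, and N. Zollinger, *Multi-level Monte Carlo finite element method for elliptic PDEs with stochastic coefficients*, Numer. Math., 119 (2011), pp. 123–161.

[2] C. Bierig and A. Chernov, *Convergence analysis of multilevel Monte Carlo variance estimators and application for random obstacle problems*, Numer. Math., 130 (2015), pp. 579–613.

[3] K. A. Cliffe, M. B. Giles, R. Scheichl, and A. L. Teckentrup, *Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients*, Comput. Vis. Sci., 14 (2011), pp. 3–15.

[4] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[5] M. B. Giles, *Multilevel Monte Carlo methods*, arXiv:1304.5472, 2013.

[6] S. Heinrich, *Multilevel Monte Carlo methods*, in Large-Scale Scientific Computing, Lecture Notes in Comput. Sci. 2179, Springer, 2001, pp. 58–67.

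[7] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948), pp. 293–325.

[8] K. Kirchner, F. Nobile, C. Schwab, and T. Vanzan, *Optimized multilevel Monte Carlo methods in Banach spaces*, arXiv:2605.24620, 2026.

[9] S. Krumscheid, F. Nobile, and M. Pisaroni, *Quantifying uncertain system outputs via the multilevel Monte Carlo method — Part I: Central moment estimation*, J. Comput. Phys., 414 (2020), 109466.

[10] P. Mycek and M. De Lozzo, *Multilevel Monte Carlo covariance estimation for the computation of Sobol' indices*, SIAM/ASA J. Uncertain. Quantif., 7 (2019), pp. 1323–1348.

[11] I. Rosenbaum and J. Staum, *Multilevel Monte Carlo metamodeling*, Oper. Res., 65 (2017), pp. 1062–1077.

[12] S. K. Shivanand, *Covariance estimation using h-statistics in Monte Carlo and multilevel Monte Carlo methods*, arXiv:2311.01336, 2023.

[13] J. Zhang and X. Chen, *Multilevel Monte Carlo metamodeling for variance function estimation*, arXiv:2503.19294, 2025.
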